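\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\KI}{\mathit{KI}}
\newcommand{\comp}{\mathit{comp}}
\newcommand{\cmax}{\mathit{compmax}}
\newcommand{\wev}{w_{\mathit{ev}}}
\newcommand{\wgm}{w_{\mathit{gm}}}
\newcommand{\PC}{\mathcal{P}_{\kappa}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{The best constant in the compatibility bound for the eigenvalue and geometric mean methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If Koczkodaj's index of a reciprocal pairwise comparison matrix is at most $1-\kappa$, the priority ratios given by the eigenvalue method and the geometric mean method are known to agree up to the factor $\kappa^{-2}$. For every $0<\kappa<1$ we determine the least factor $\Phi(\kappa)$ that is valid for matrices of all orders. It is the supremum of an explicit expression over the partitions of an interval, and it is approached by matrices built from weak orders. With $t=\ln(1/\kappa)$, we prove that $\ln\Phi=t^2/6+41t^4/720+O(t^5)$ as $t\to0$ and that $\Phi\sim\kappa^{-2}/(2et^2)$ as $t\to\infty$. For a fixed order $n$ we replace the exponent $2$ by an explicit $\alpha_n<2$, which is optimal for every $n\ge5$. We also obtain the best order-independent bounds on the Manhattan and Tchebyshev distances between the two normalized vectors.

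\medskip\noindent\emph{Keywords:} pairwise comparisons, eigenvalue method, geometric mean method, Koczkodaj's index, compatibility index, majorization
\end{abstract}

\section{Introduction}

Numerical comparisons of pairs have been a source of rankings at least since the psychometric work of \emph{Thurstone} \cite{Thurstone}. They owe their place in decision analysis to \emph{Saaty} \cite{Saaty}, who proposed reading the priorities from the principal eigenvector of a pairwise comparison (PC) matrix. The main competitor of this eigenvalue method (EVM) is the geometric mean method (GMM) of \emph{Crawford} and \emph{Williams} \cite{CW}. The two agree for consistent matrices and for three alternatives. With four or more alternatives they can produce arbitrarily different orders \cite{Tran1}. Simulations show that they are close when the inconsistency is low \cite{HK,Csato}, and \emph{Tran} \cite{Tran2} proved that GMM is a limit of EVM applied to small entrywise powers of the matrix. A recent survey of the properties of EVM is \cite{BC}.

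The closest earlier result is due to \emph{Ku\l akowski}, \emph{Mazurek} and \emph{Strada} \cite{KMS}. Let $\KI(C)$ be Koczkodaj's index of a reciprocal matrix $C$, and let $\cmax$ be the largest factor by which the two methods disagree on a ratio of priorities. They proved that
\begin{equation}\label{eq:old}
\cmax(\wev,\wgm)\le\kappa^{-2},\qquad\kappa=1-\KI(C),
\end{equation}
and asked for better estimates. Their proof compares each vector separately with the entries of $C$, as was done for EVM in \cite{Kul}. The resulting bound on the Manhattan distance was later used in \cite{MKES} to give conditions under which both methods order the alternatives in the same way. Those conditions turned out to be very restrictive.

We find the best function $\Phi(\kappa)$ that can replace $\kappa^{-2}$ in \eqref{eq:old} for reciprocal matrices of all orders (Theorem~\ref{thm:main}). It is given as a supremum over the partitions of $[\kappa,1/\kappa]$. We have no elementary formula for this supremum, but we give elementary bounds on it and its asymptotics at both ends of the range (Theorem~\ref{thm:size}). For example, at $\KI=1/3$ the bound \eqref{eq:old} allows a disagreement of $125\%$, while the true worst case lies between $2.7\%$ and $3.1\%$. For each order $n\ge5$ we also find the least exponent that can replace $2$ in \eqref{eq:old} (Theorem~\ref{thm:exponent}). It equals $1/2$ for five alternatives and is $2-4/\sqrt n+O(1/n)$ in general.

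Section~2 fixes the notation. Section~3 contains the results and their proofs. Section~4 compares the old and new bounds numerically, and Section~5 gives a summary and lists what remains open.

\section{Preliminaries}

\subsection{PC matrices and the two methods}

Let $a_1,\ldots,a_n$, where $n\ge3$, be the alternatives.

\begin{defn}
A \emph{PC matrix} is a positive $n\times n$ matrix $C=[c_{ij}]$ that is reciprocal, i.e.\ $c_{ij}c_{ji}=1$ for all $i,j$. Its EVM vector $\wev$ is the positive solution of $C\wev=\lambda\wev$, where $\lambda\ge n$ is the Perron eigenvalue. Its GMM vector has entries $\wgm(a_i)$ proportional to $(\prod_kc_{ik})^{1/n}$. Both vectors are normalized to sum to $1$.
\end{defn}

\subsection{Inconsistency}

We call the numbers $c_{ij}c_{jk}c_{ki}$ \emph{triad products}. Reversing a triad inverts its product, so the index introduced by \emph{Koczkodaj} \cite{Kocz} can be written as follows.

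\begin{defn}
Koczkodaj's index of $C$ is $\KI(C)=1-\min_{i,j,k}c_{ij}c_{jk}c_{ki}$.
\end{defn}

Throughout the paper $0<\kappa<1$, and
\[
T=1/\kappa,\qquad t=\ln T,\qquad I=[\kappa,T],\qquad\Delta=T-\kappa,\qquad\theta=\frac1{T+1}.
\]
We write $\PC$ for the set of PC matrices of all orders with $\KI(C)\le1-\kappa$. These are the matrices whose triad products all lie in $I$.

\subsection{Comparing ranking vectors}

The following indices come from \cite{KMS}. We use them only for the pair $\wev,\wgm$, so we write them as functions of $C$.

\begin{defn}
Let
\[
\beta_{ij}=\frac{\wev(a_i)}{\wev(a_j)}\cdot\frac{\wgm(a_j)}{\wgm(a_i)}.
\]
Then $\cmax(C)$ is the maximum and $\comp(C)$ is the average of all $n^2$ numbers $\beta_{ij}$. The indices $\underline{\comp}(C)$ and $\overline{\comp}(C)$ are the averages over $i<j$ of $\min\{\beta_{ij},\beta_{ji}\}$ and $\max\{\beta_{ij},\beta_{ji}\}$, respectively.
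\end{defn}

Since $\beta_{ij}\beta_{ji}=1$, we have
\begin{equation}\label{eq:chain}
1/\cmax\le\underline{\comp}\le\comp\le\overline{\comp}\le\cmax.
\end{equation}
The logarithm of $\cmax$ is Hilbert's projective distance between the two vectors. We also use the Manhattan distance $\mathit{MD}=\|\wev-\wgm\|_1$ and the Tchebyshev distance $\mathit{ChD}=\|\wev-\wgm\|_\infty$.

\section{What is the worst disagreement between EVM and GMM?}

We first bound $\beta_{ij}$ by the ratio of the arithmetic and geometric means of one row of a rescaled matrix. The large entries of this row are controlled by a majorization inequality. For the small entries, a variational argument shows that the worst arrangement is a weak order.

\subsection{Rows of the rescaled matrix}

Let $C\in\PC$ and $b_{jk}=c_{jk}\wev(a_k)/\wev(a_j)$. This standard rescaling (see e.g.\ \cite{FJ}) gives a reciprocal matrix whose rows all sum to $\lambda$. By the definition of GMM,
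\begin{equation}\label{eq:beta}
\beta_{ij}^{\,n}=\prod_kb_{jk}\Big/\prod_kb_{ik}.
\end{equation}
Fix $i$, and put $r_k=b_{ik}$ and $d_{jk}=c_{ij}c_{jk}c_{ki}=r_jb_{jk}/r_k$. The matrix $[d_{jk}]$ is reciprocal, has its entries in $I$, and has the same triad products as $C$. Moreover,
\begin{equation}\label{eq:row}
r_i=d_{ji}=1,\qquad\sum_kr_k=\lambda,\qquad\sum_kd_{jk}r_k=\lambda r_j.
\end{equation}
In particular every $r_j$ lies in $I$, which is the estimate used in \cite{Kul,KMS}. To go further we need a form of the easy half of \emph{Landau}'s theorem on tournament scores \cite{Landau}.

\begin{lem}\label{lem:landau}
Let $\sigma_1,\ldots,\sigma_m$ be the row sums of a skew-symmetric $m\times m$ matrix with entries in $[-1,1]$. If $\xi_1\ge\dots\ge\xi_m\ge0$ and $\gamma\ge0$, then
\[
\sum_k\xi_kT^{\gamma\sigma_k}\le\sum_k\xi_kT^{\gamma(m+1-2k)}.
\]
\end{lem}

\begin{proof}
By skew-symmetry, any $h$ of the row sums add up to at most $h(m-h)=\sum_{k\le h}(m+1-2k)$. Increasing convex functions preserve weak majorization \cite[5.A.2]{MOA}. Hence $\sum_{k\le h}T^{\gamma\sigma_k}\le\sum_{k\le h}T^{\gamma(m+1-2k)}$ for every $h$, and summation by parts gives the claim.
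\end{proof}

Define $\mu$, $\omega\in(0,1)$, $\gamma>0$, $v_h$ and $\Gamma_s$ by
\[
\mu=\lambda-1,\qquad\omega=\frac{\mu+\kappa}{\mu+T}=T^{-2\gamma},\qquad v_h=T\omega^h,\qquad\Gamma_s=\sum_{h=1}^sv_h.
\]
From $\mu(1-\omega)=T\omega-\kappa$ we get
\begin{equation}\label{eq:id1}
\mu-\Gamma_s=\frac{T\omega^{s+1}-\kappa}{1-\omega}=\mu\omega^s-\kappa\,\frac{1-\omega^s}{1-\omega}.
\end{equation}
Since $(\mu+T)v_1=1+T\mu$ and $(\mu+T)v_{h+1}=(\mu+\kappa)v_h$, induction gives
\begin{equation}\label{eq:id2}
\mu v_h=1+\kappa\Gamma_{h-1}+T(\mu-\Gamma_h)\qquad(h\ge1).
\end{equation}

\begin{lem}\label{lem:major}
If $S$ is a set of $s\ge1$ indices and $i\notin S$, then $\sum_{k\in S}r_k\le\Gamma_s$.
\end{lem}

\begin{proof}
Suppose that $R=\sum_{k\in S}r_k>\Gamma_s$. Then $\mu>\Gamma_s$, so \eqref{eq:id1} gives $\gamma(s+1)<1$. Put $\eta=1+T(\mu-\Gamma_s)>0$. By \eqref{eq:row}, for $j\in S$,
\begin{equation}\label{eq:sub}
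\mu r_j\le\sum_{k\in S\setminus\{j\}}d_{jk}r_k+1+T(\mu-R)<\sum_{k\in S\setminus\{j\}}d_{jk}r_k+\eta.
\end{equation}
Let $\ell_{jk}=\log_Td_{jk}\in[-1,1]$, $u_j=\sum_{k\in S}\ell_{jk}$ and $x_j=T^{1-\gamma(s+1)+\gamma u_j}$. Lemma~\ref{lem:landau} with equal weights gives $\sum_{j\in S}x_j\le\Gamma_s$. We claim that
\begin{equation}\label{eq:super}
\sum_{k\in S\setminus\{j\}}d_{jk}x_k+\eta\le\mu x_j\qquad(j\in S).
\end{equation}

Fix $j$. The numbers $\ell_{jk}+\ell_{kl}+\ell_{lj}$, for $k,l\in S\setminus\{j\}$, form a skew-symmetric matrix. Its entries lie in $[-1,1]$ because they are logarithms of triad products. Its row sums are $\sigma_k=s\ell_{jk}+u_k-u_j$. The left side of \eqref{eq:super} divided by $x_j$ is therefore
\[
W=\sum_{k\in S\setminus\{j\}}T^{(1-\gamma s)\ell_{jk}}\,T^{\gamma\sigma_k}+\eta\,T^{\gamma(s+1)-1-\gamma\sum_{k\in S\setminus\{j\}}\ell_{jk}}.
\]
Keep the $\sigma_k$ fixed and treat the $\ell_{jk}$ as free variables in $[-1,1]$. The expression is convex in them, so it is largest at a vertex of the cube. Say that $h-1$ coordinates of this vertex equal $-1$ and $s-h$ equal $1$. The last term is then $\eta/v_h$. As $1-\gamma s>0$, Lemma~\ref{lem:landau} with $m=s-1$ gives
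\[
W\le\sum_{l=1}^{s-h}T\omega^l+\sum_{l=s-h+1}^{s-1}\kappa\omega^{l-s}+\frac{\eta}{v_h}
=\frac{T(\Gamma_s-\Gamma_h)+\kappa\Gamma_{h-1}+\eta}{v_h}.
\]
By \eqref{eq:id2} this equals $\mu$, which proves \eqref{eq:super}.

Let $M=\max_{j\in S}r_j/x_j$. If $M\ge1$, then \eqref{eq:sub} and \eqref{eq:super} at a maximizing index give $\mu Mx_j<\mu Mx_j$. Thus $M<1$ and $R<\sum_{j\in S}x_j\le\Gamma_s$, a contradiction.
\end{proof}

\subsection{Profiles}

To treat all orders at once, we encode rows as functions on $I$. Write $\av{f}=\Delta^{-1}\int_If(x)\,dx$. For a measurable $f:I\to I$ let
\[
A(f)=\frac1{\av{1/f}},\qquad\ln G(f)=A(f)\av{\frac{\ln f}{f}},\qquad Q(f)=\frac{A(f)}{G(f)}.
\]

\begin{defn}
The \emph{row profile} of row $i$ is the nondecreasing step function that takes the value $r_k$ on an interval $I_k$ of length $\Delta r_k/\lambda$, where $I_1,\ldots,I_n$ partition $I$.
\end{defn}

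For a row profile $f$ we have $A(f)=\lambda/n$ and $G(f)=(\prod_kr_k)^{1/n}$. Applying the inequality between the arithmetic and geometric means to row $j$ in \eqref{eq:beta}, we obtain
\begin{equation}\label{eq:betaQ}
\beta_{ij}\le Q(f)\qquad\text{for all }j.
\end{equation}

\begin{defn}
For a partition $Y$ given by $\kappa=y_0<\dots<y_m=T$, put $\delta_h=y_h-y_{h-1}$ and $\rho_h=y_{h-1}+\theta\delta_h$. Let $f_Y$ be the step function equal to $\rho_h$ on the $h$-th cell. Define
\begin{equation}\label{eq:Phi}
\Phi(\kappa)=\sup_YQ(f_Y)=\sup_Y\frac{\Delta}{\sum_h\delta_h/\rho_h}
\exp\left(-\frac{\sum_h(\delta_h/\rho_h)\ln\rho_h}{\sum_h\delta_h/\rho_h}\right),
\end{equation}
where $Y$ ranges over all finite partitions of $I$.
\end{defn}

A partition describes a weak order in which each class is preferred $T$ times to every lower class. Indeed, with $p_h=\delta_h/\Delta$,
\begin{equation}\label{eq:tags}
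\rho_h=T\sum_{l<h}p_l+p_h+\kappa\Big(1-\sum_{l\le h}p_l\Big).
\end{equation}
We may also partition only an initial interval $[\kappa,y]$, use the values $\rho_h$ there, and put $g(x)=x$ for $x>y$. We call such a function a \emph{block profile}. It is a uniform limit of functions $f_Y$, so $Q(g)\le\Phi(\kappa)$. The identity function is a block profile with $A=\sinh t/t$ and $G=1$.

We shall use the nonnegative functions
\[
\psi(z)=1-\frac{1+\ln z}{z},\qquad\psi_-(z)=\psi(\min\{z,1\}),\qquad\psi_+(z)=\psi(\max\{z,1\}).
\]
Here $\psi=\psi_-+\psi_+$ and $\psi'(z)=(\ln z)/z^2$. Both $\psi_-$ and $\psi_+$ are continuously differentiable, and $\psi_-$ is convex and nonincreasing. For $\nu>0$,
\begin{equation}\label{eq:psi}
\av{\psi(f/\nu)}=1-\frac{\nu}{A(f)}\Big(1+\ln\frac{G(f)}{\nu}\Big).
\end{equation}
This is smallest at $\nu=G(f)\in I$. Hence
\begin{equation}\label{eq:var}
1-\frac1{Q(f)}=\min_{\nu\in I}\av{\psi(f/\nu)}.
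\end{equation}

\begin{lem}\label{lem:tail}
Let $f$ be a row profile of a matrix in $\PC$, or a function $f_Y$. Then for all $y,\nu\in I$,
\[
\int_y^T\frac{dx}{f(x)}\ge\ln\frac Ty,\qquad
\int_y^T\psi_+\Big(\frac{f(x)}{\nu}\Big)dx\le\int_y^T\psi_+\Big(\frac x\nu\Big)dx.
\]
\end{lem}

\begin{proof}
On each step of $f$, the left side of the first inequality is affine in $y$ and the right side is convex. It therefore suffices to check the endpoints of the steps.

For a row profile, let $R$ be the sum of the $s$ largest numbers $r_k$. Replace every alternative by $N$ identical copies. The new matrix lies in $\PC$, its Perron eigenvalue is $N\lambda$, and the corresponding row contains each $r_k$ exactly $N$ times. Apply Lemma~\ref{lem:major} to the copies of the $s$ largest entries, omitting the diagonal entry if necessary. This gives
\[
NR-1\le T\omega_N\frac{1-\omega_N^{sN}}{1-\omega_N},\qquad\omega_N=1-\frac{\Delta}{N\lambda-1+T}.
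\]
Dividing by $N$ and letting $N\to\infty$, we get $\Delta R/\lambda\le T(1-e^{-\Delta s/\lambda})$. Thus at $y=T-\Delta R/\lambda$ we have $\int_y^Tdx/f=\Delta s/\lambda\ge\ln(T/y)$.

For $f_Y$, let $u=y_h/y_{h-1}$. Since $T\ge\sqrt u$, we have $(T+1)/(T+u)\ge1/\sqrt u$, and so
\[
\frac{\delta_h}{\rho_h}=\frac{(T+1)(u-1)}{T+u}\ge\frac{u-1}{\sqrt u}\ge\ln u.
\]
Summing over cells proves the first inequality in this case too.

The function $v\mapsto\psi_+(1/(\nu v))$ has derivative $\nu\min\{\ln(\nu v),0\}$, so it is convex. Its tangent at $v=1/f(x)$ gives
\[
\psi_+\Big(\frac x\nu\Big)-\psi_+\Big(\frac{f(x)}{\nu}\Big)\ge
\nu\max\Big\{\ln\frac{f(x)}{\nu},0\Big\}\Big(\frac1{f(x)}-\frac1x\Big).
\]
The maximum is a nonnegative nondecreasing step function of $x$. On $[y,T]$ it is therefore a nonnegative combination of indicators of intervals $[y',T]$. By the first inequality, the right side has a nonnegative integral over $[y,T]$.
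\end{proof}

\subsection{The best constant}

The next definition keeps the equations \eqref{eq:row} for the lower part of a profile and replaces the upper part by the identity function.

\begin{defn}
A \emph{configuration} $X$ of order $n$ consists of weights $\pi_1,\ldots,\pi_n\ge0$ with $q=\sum_j\pi_j\le1$ and a reciprocal $n\times n$ matrix $[e_{jk}]$ with entries in $I$. No condition is placed on its triads. We put
\[
\hat r_j=\kappa(1-q)+\sum_ke_{jk}\pi_k,\qquad
F(X,\nu)=\sum_j\pi_j\psi_-\Big(\frac{\hat r_j}{\nu}\Big)+\frac1\Delta\int_{\kappa+q\Delta}^T\psi_+\Big(\frac x\nu\Big)dx.
\]
\end{defn}

The function $F$ is continuously differentiable. Since $\partial_\nu\psi(x/\nu)=\ln(\nu/x)/x$, each $\psi_\pm(x/\nu)$ is convex in $\nu$, and strictly convex where it is positive. The same is therefore true of $F(X,\cdot)$.

In the following lemma, first-order conditions force an optimizer to split into separated clusters. A related phenomenon is known for minimizers of interaction energies \cite{CFP}, although we use no result from that theory.

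\begin{lem}\label{lem:weak}
Every configuration $X$ satisfies $\min_{\nu\in I}F(X,\nu)\le1-1/\Phi(\kappa)$.
\end{lem}

\begin{proof}
The configurations of order $n$ form a compact set. We may therefore assume that $X$ maximizes $\min_\nu F(X,\nu)$, and that the maximum $F^*$ is positive. By strict convexity the minimum is then attained at a unique point, which we denote by $\nu$.

No feasible direction at $X$ gives $F(\cdot,\nu)$ a positive derivative. Otherwise a small step in that direction would increase $F(\cdot,\nu')$ uniformly for $\nu'$ in a neighbourhood of $\nu$. Outside that neighbourhood $F(X,\nu')$ exceeds $F^*$ by a fixed amount, so the step would increase the minimum.

\emph{First-order conditions.} Let $z_j=\hat r_j/\nu$ and $J=\{j:\pi_j>0,\ z_j<1\}$. Put $q'=\sum_{j\in J}\pi_j$. For $j\in J$ define $x_j>0$ by $\psi'(z_j)=-x_j^{-2}$. Write $[u]$ for the point of $I$ nearest to $u$. For $j\ne k$, the derivative of $F$ with respect to $e_{jk}=1/e_{kj}$ is
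\[
\frac{\pi_j\pi_k}{\nu}\Big(\psi_-'(z_j)-\frac{\psi_-'(z_k)}{e_{jk}^2}\Big).
\]
It follows that
\begin{equation}\label{eq:clip}
e_{jk}=[x_j/x_k]\quad(j,k\in J),\qquad e_{jk}=\kappa\quad(j\in J,\ k\notin J,\ \pi_k>0).
\end{equation}
Weight can be moved in both directions between two members of $J$ without changing $q$. Hence the numbers
\[
U_j=\psi(z_j)-\frac1\nu\sum_{k\in J}\frac{\pi_ke_{kj}}{x_k^2}\qquad(j\in J)
\]
are all equal.

\emph{Separation.} The map $z\mapsto z(-\ln z)^{-1/2}$ sends $(0,1)$ onto $(0,\infty)$. Its derivative $(-\ln z)^{-1/2}+\frac12(-\ln z)^{-3/2}$ is positive and strictly increasing. Its inverse $Z$ is therefore strictly concave, and $\psi'(Z(x))=-x^{-2}$. For $x>0$ let
\begin{align*}
V(x)&=\frac1\nu\Big(\kappa(1-q')+\sum_{k\in J}\pi_k[x/x_k]\Big),\\
U(x)&=\psi(Z(x))+\frac{Z(x)-V(x)}{x^2}-\frac1\nu\sum_{k\in J}\frac{\pi_k}{x_k^2\,[x/x_k]}.
\end{align*}
By \eqref{eq:clip}, $V(x_j)=z_j=Z(x_j)$ and $U(x_j)=U_j$ for $j\in J$. The function $U$ is continuous. When it is differentiated, the two terms containing $Z'$ cancel, and $-V'/x^2$ cancels the derivative of the last term. Thus, except at finitely many points,
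\begin{equation}\label{eq:Uprime}
U'(x)=-2\,\frac{Z(x)-V(x)}{x^3}.
\end{equation}

Suppose that $x_j<x_l<Tx_j$ for some $j,l\in J$, and choose such a pair with $x_j$ as small as possible. The function $V$ is piecewise linear, and its slope can decrease only at the points $Tx_k$. If $x_j<Tx_k<x_l$, then $x_k<x_j<Tx_k$, contrary to the choice of the pair. So $V$ is convex on $[x_j,x_l]$. Then $Z-V$ is strictly concave on this interval and vanishes at both ends, so it is positive inside. By \eqref{eq:Uprime} we get $U_l<U_j$, a contradiction.

\emph{Conclusion.} Any two of the numbers $x_j$ are thus equal or differ by a factor of at least $T$. Group $J$ into classes of equal $x_j$, listed in increasing order, with total weights $p_1,p_2,\ldots$. By \eqref{eq:clip}, the value of $\hat r_j$ in class $h$ is the right side of \eqref{eq:tags}. Let $g$ be the block profile with cells of lengths $\Delta p_h$, which cover $[\kappa,\kappa+q'\Delta]$. If $J$ is empty, $g$ is the identity.

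Let $F_0$ be the function $F(X,\cdot)$ with the summands $j\notin J$ removed. These summands and their derivatives vanish at $\nu$. The convex function $F_0$ therefore also has its minimum on $I$ at $\nu$, with value $F^*$. Since $q'\le q$, we have $\av{\psi(g/\nu')}\ge F_0(\nu')\ge F^*$ for every $\nu'\in I$. By \eqref{eq:var}, $F^*\le1-1/Q(g)\le1-1/\Phi(\kappa)$.
\end{proof}

\begin{thm}\label{thm:main}
Let $0<\kappa<1$. Every PC matrix $C$ with $\KI(C)\le1-\kappa$ satisfies
\[
\frac1{\Phi(\kappa)}\le\underline{\comp}(C)\le\comp(C)\le\overline{\comp}(C)\le\cmax(C)\le\Phi(\kappa).
\]
Moreover, $\Phi(\kappa)$ is the supremum of $\cmax(C)$ over the PC matrices of all orders with $\KI(C)=1-\kappa$.
\end{thm}

\begin{proof}
\emph{The bound.} By \eqref{eq:chain} and \eqref{eq:betaQ}, it suffices to show that $Q(f)\le\Phi(\kappa)$ for a row profile $f$. For $y\in I$, let $X_y$ be the configuration with $e_{jk}=d_{jk}$ and $\pi_k=|I_k\cap[\kappa,y]|/\Delta$. It depends continuously on $y$, and $\kappa+q\Delta=y$. Since $\pi_k\le r_k/\lambda$ and $d_{jk}\ge\kappa$, the equations \eqref{eq:row} give $\hat r_j\le r_j$.

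Complete the graph of $f$ by vertical segments to a path from $(\kappa,\kappa)$ to $(T,T)$. As $(y,\nu)$ moves along this path, $\partial_\nu F(X_y,\nu)$ varies continuously. It is nonpositive at the start, where $F$ contains only $\psi_+$. It is nonnegative at the end, where $F$ contains only $\psi_-$. So it vanishes at some point $(y,\nu)$ of the path, and this $\nu$ minimizes $F(X_y,\cdot)$.

We have $f\le\nu$ to the left of $y$ and $f\ge\nu$ to the right. Using \eqref{eq:var}, then $\hat r_j\le r_j$ together with Lemma~\ref{lem:tail}, and finally Lemma~\ref{lem:weak}, we obtain
\[
1-\frac1{Q(f)}\le\sum_j\pi_j\psi_-\Big(\frac{r_j}{\nu}\Big)+\frac1\Delta\int_y^T\psi_+\Big(\frac{f(x)}{\nu}\Big)dx
\le F(X_y,\nu)\le1-\frac1{\Phi(\kappa)}.
\]

\emph{Sharpness.} The partition with one cell has $Q=1$, so fix a partition $Y$ with $m\ge2$ cells. Write $A=A(f_Y)$, $G=G(f_Y)$ and $\zeta_h=Ap_h/\rho_h$, so that $\sum_h\zeta_h=1$. Divide $a_3,\ldots,a_n$ into $m$ nonempty classes whose proportions tend to $\zeta_1,\ldots,\zeta_m$ as $n\to\infty$. Let $E_{hl}$ be $T$, $1$ or $\kappa$ according as $h>l$, $h=l$ or $h<l$. For $a_j$ in class $h$ and $a_k$ in class $l$, set
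\[
c_{jk}=E_{hl},\qquad c_{1k}=1,\qquad c_{2k}=1/\rho_l,\qquad c_{12}=1,
\]
and complete the matrix by reciprocity.

Up to inversion, every triad product is $1$, $T$, $\rho_l$, or $T\rho_l/\rho_h$ with $l<h$. All of these lie in $I$. The value $T$ occurs in a triad formed by $a_1$ and members of two different classes. Hence $\KI(C)=1-\kappa$.

The Perron vector is constant on classes. If its largest entry is scaled to $1$, all its entries are at least $\kappa^2$, because the entries of $C$ lie in $I$. Divide the eigenvalue equations by $n$ and let $n\to\infty$. Every limit point of the vector of class values is then a positive eigenvector of the positive matrix $[E_{hl}\zeta_l]$. By \eqref{eq:tags}, $\sum_lE_{hl}\zeta_l\rho_l=A\rho_h$, so every limit point is proportional to $(\rho_h)$. The first two rows of $C$ now give
\[
\frac{\wev(a_1)}{\wev(a_2)}\to\frac{\sum_l\zeta_l\rho_l}{\sum_l\zeta_l}=A,\qquad
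\frac{\wgm(a_2)}{\wgm(a_1)}\to\prod_l\rho_l^{-\zeta_l}=\frac1G.
\]
Thus $\beta_{12}\to Q(f_Y)$. Taking the supremum over $Y$ completes the proof.
\end{proof}

The worst case is therefore approached by matrices of a simple kind. All but two of the alternatives form a weak order. One of the remaining two is judged equal to everything, and the other is compared, in the limit, in proportion to the EVM priorities.

\subsection{The size of the best constant}

Let $\Psi(z)=\int_1^z\psi(u)\,du=z-1-\ln z-\frac12\ln^2z$.

\begin{thm}\label{thm:size}
The function $\Phi$ has the following properties, where $t=\ln(1/\kappa)$.
\begin{enumerate}
\item[(a)] For every $0<\kappa<1$ we have $\sinh t/t\le\Phi(\kappa)<\kappa^{-2}$, and for every $\nu\in I$,
\begin{equation}\label{eq:explicit}
1-\frac1{\Phi(\kappa)}\le\frac\nu\Delta\Big(\Psi(T/\nu)-\frac{T+1}2\,\Psi(\kappa/\nu)\Big).
\end{equation}
\item[(b)] As $\kappa\to1$, $\displaystyle\ln\Phi(\kappa)=\frac{t^2}6+\frac{41t^4}{720}+O(t^5)$.
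\item[(c)] As $\kappa\to0$, $\displaystyle\Phi(\kappa)=\frac{\kappa^{-2}}{2et^2}\big(1+O(1/t)\big)$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) The identity profile gives the lower bound. Lemma~\ref{lem:tail} with $y=\kappa$ gives $A(f_Y)\le\sinh t/t$. As $G(f_Y)\ge\kappa$, we get $\Phi\le T\sinh t/t<T^2$.

Since $2\theta\le1$, the number $\rho_h$ is at least the mean of $\kappa+2\theta(x-\kappa)$ over the $h$-th cell. The function $\psi_-$ is convex and nonincreasing, so Jensen's inequality yields
\begin{equation}\label{eq:lowerpart}
\int_I\psi_-\Big(\frac{f_Y}{\nu}\Big)dx\le\int_I\psi_-\Big(\frac{\kappa+2\theta(x-\kappa)}{\nu}\Big)dx\le-\frac{T+1}2\,\nu\,\Psi(\kappa/\nu).
\end{equation}
By Lemma~\ref{lem:tail}, $\int_I\psi_+(f_Y/\nu)\,dx\le\nu\Psi(T/\nu)$. Adding the two estimates and using \eqref{eq:var} gives \eqref{eq:explicit}.

(b) Uniformly on $I$ we have $\psi''=1+O(t)$. Consequently $\psi'(x)=(x-1)(1+O(t))$ and $\psi(x)=\frac12(x-1)^2(1+O(t))$. Also $1-2\theta=\tanh(t/2)$. Taylor's formula at $\rho_h$ gives, uniformly over all cells of all partitions,
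\begin{equation}\label{eq:gain}
\delta_h\psi(\rho_h)-\int_{y_{h-1}}^{y_h}\psi(x)\,dx
=\frac t4(1-\rho_h)\delta_h^2\,(1+O(t))-\frac{\delta_h^3}{24}\,(1+O(t)).
\end{equation}
For small $t$ this is negative when $\rho_h\ge1$. When $\rho_h<1$, the inequality $a\delta-b\delta^2\le a^2/(4b)$ bounds it by
\[
\tfrac38t^2(1-\rho_h)^2\delta_h\,(1+O(t))=\tfrac34t^2\delta_h\psi_-(\rho_h)\,(1+O(t)).
\]
By \eqref{eq:lowerpart} with $\nu=1$, we have $\sum_h\delta_h\psi_-(\rho_h)\le t^3/6+O(t^4)$. Since $\av\psi=1-t/\sinh t$ and $\Delta=2\sinh t$, it follows that
\begin{equation}\label{eq:fourth}
1-\frac1{Q(f_Y)}\le\av{\psi(f_Y)}\le1-\frac t{\sinh t}+\frac{t^4}{16}+O(t^5).
\end{equation}

For the reverse estimate, take the block profile $g$ with cut points $y_h=1-(1-\kappa)(1-3t)^h$, stopped at the first $h$ with $(1-3t)^h\le t$. Then $\delta_h=3t(1-\rho_h)(1+O(t))$, so \eqref{eq:gain} equals $\frac38t^2(1-\rho_h)^2\delta_h(1+O(t))$. These terms sum to $t^5/8+O(t^6)$. Thus $\av{\psi(g)}$ equals the right side of \eqref{eq:fourth}.

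The integral of $(\ln x)/x$ over $I$ is zero, and $\delta_h=O(t^2)$. The same Taylor argument therefore gives $\ln G(g)=O\big(t^{-1}\sum_h(t\delta_h^2+\delta_h^3)\big)=O(t^3)$. By \eqref{eq:psi},
\[
\av{\psi(g)}-\Big(1-\frac1{Q(g)}\Big)=\frac{G(g)-1-\ln G(g)}{A(g)}=O(t^6).
\]
Hence $1/\Phi=t/\sinh t-t^4/16+O(t^5)$. Now use $\ln(\sinh t/t)=t^2/6-t^4/180+O(t^6)$.

(c) Let $t$ be large and take $\nu=\kappa e^{1-1/t}$. We have $1-\psi(z)\ge1/t$ for $\kappa/\nu\le z\le1$, and $1-\psi(z)\le2/\sqrt z\le1/t$ for $z\ge4t^2$. Given $Y$, choose $y$ such that $f_Y\le\nu$ to its left and $f_Y\ge\nu$ to its right. By \eqref{eq:var} and Lemma~\ref{lem:tail},
\begin{align*}
\frac{\Delta}{Q(f_Y)}&\ge\int_\kappa^y\frac{dx}t+\int_y^T\big(1-\psi_+(x/\nu)\big)dx
\ge\int_{4t^2\nu}^T\big(1-\psi(x/\nu)\big)dx\\
&=\frac\nu2\Big((2t+1/t)^2-\big(1+\ln(4t^2)\big)^2\Big)=2e\kappa t^2\big(1+O(1/t)\big).
\end{align*}
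This proves the upper estimate.

For the lower one, let $g$ be the block profile with the single cell $[\kappa,(1+2t^2)\kappa]$. Its value on this cell is $\kappa(1+2t^2\theta)$, and $\theta<\kappa$. Therefore
\begin{align*}
\int_I\frac{dx}g&=2t^2+2t-\ln(1+2t^2)+O(t^4\kappa),\\
\int_I\frac{\ln(g/\kappa)}g\,dx&=2t^2-\tfrac12\ln^2(1+2t^2)+O(t^4\kappa).
\end{align*}
So $A(g)=\frac{T}{2t^2}(1+O(1/t))$ and $G(g)=e\kappa(1+O(1/t))$, which gives the lower estimate.
\end{proof}

Near consistency the worst disagreement is thus of second order in $\KI$, whereas \eqref{eq:old} is of first order. At the other end, part (c) shows that no power of $1/\kappa$ below the second is valid for all orders at once. For a fixed order the exponent can be lowered.

\subsection{The best exponent for a given number of alternatives}

\begin{thm}\label{thm:exponent}
For $n\ge3$ let
\[
\alpha_n=\max_{L\in\{2,\ldots,n\}}\frac{(L-2)(2n-1-L)}{nL}.
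\]
Every $n\times n$ PC matrix with $\KI(C)\le1-\kappa$ satisfies $\cmax(C)\le\kappa^{-\alpha_n}$. If $n\ge5$ and $\alpha<\alpha_n$, there is no constant $K$ such that $\cmax(C)\le K\kappa^{-\alpha}$ for all $0<\kappa<1$ and all such matrices.
\end{thm}

\begin{proof}
\emph{The bound.} Let $r_{(1)}\ge\dots\ge r_{(n-1)}$ be the numbers $r_k$ with $k\ne i$, and let $\bar r=\mu/(n-1)$ be their mean. The off-diagonal entries of row $j$ have the same mean, so \eqref{eq:beta} gives
\[
\beta_{ij}^{\,n}\le\prod_{s=0}^{n-2}\frac{\bar r}{r_{(s+1)}}.
\]
We estimate each factor in two ways.

First, $r_{(s+1)}\ge\bar r\omega^s$. If $\bar r\omega^s\le\kappa$, this follows from $r_k\ge\kappa$. Otherwise Lemma~\ref{lem:major} and \eqref{eq:id1} give
\[
(n-1-s)\,r_{(s+1)}\ge\mu-\Gamma_s\ge\mu\omega^s-s\kappa\ge(n-1-s)\,\bar r\omega^s.
\]
Second, Lemma~\ref{lem:major} applied to every row bounds all off-diagonal $b_{jk}$ by $T\omega$. By reciprocity they are at least $1/(T\omega)$. Hence $T\omega\ge1$ and $\bar r/r_{(s+1)}\le(T\omega)^2$.

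Since $\omega=T^{-2\gamma}$, the two estimates yield
\begin{equation}\label{eq:pl}
n\log_T\beta_{ij}\le\sum_{s=0}^{n-2}\min\{2s\gamma,\,2-4\gamma\}.
\end{equation}
From $T\omega\ge1$ we have $\gamma\le1/2$. Lemma~\ref{lem:major} with $s=n-1$ gives $\mu\le\Gamma_{n-1}$, so $\gamma\ge1/n$ by \eqref{eq:id1}. The right side of \eqref{eq:pl} is affine between consecutive points $\gamma=1/L$, where $L=2,\ldots,n$. At $\gamma=1/L$ it equals
\[
\frac2L\Big(\frac{(L-2)(L-1)}2+(n-L)(L-2)\Big)=\frac{(L-2)(2n-1-L)}L.
\]
This proves the bound.

\emph{Sharpness.} The last expression equals $2n+1-L-2(2n-1)/L$. Passing from $L=n-1$ to $L=n$ changes it by $2(2n-1)/(n(n-1))-1$, which is negative for $n\ge5$. So we may fix a maximizing $L$ with $3\le L\le n-1$.

Put $M=T^{1-2/L}$, and give each $a_k$ with $k<n$ the label $h_k=\min\{k,L\}$. For $j,k<n$ set
\[
c_{jk}=T^{1-2(h_k-h_j)/L}\ \text{ if }h_j<h_k,\qquad c_{jk}=1\ \text{ if }h_j=h_k,\qquad c_{nk}=M,
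\]
and complete the matrix by reciprocity. All entries lie in $[1/M,M]$. A triad without $a_n$ has product $T^{\pm1}$ if its labels are distinct, and $1$ otherwise. The product of a triad with $a_n$ is an entry of $C$. Hence $\KI(C)=1-\kappa$.

We have $c_{jk}=M$ whenever $h_k\equiv h_j+1\pmod L$, and for such pairs $(\lambda-1)\wev(a_j)\ge M\wev(a_k)$. Multiplying around a cycle gives $\lambda-1\ge M$. As $\lambda\le nM$, the same inequalities give $\wev(a_k)\le n^{L-1}\wev(a_1)$ for all $k<n$. The last eigenvalue equation then yields
\[
\wev(a_n)\le\sum_{k<n}\wev(a_k)\le n^L\wev(a_1).
\]
The products of rows $1$ and $n$ of $C$ are $M^{-(n-L)}$ and $M^{n-1}$. Therefore
\[
\beta_{1n}\ge n^{-L}M^{(2n-1-L)/n}=n^{-L}\kappa^{-\alpha_n}.
\]
Letting $\kappa\to0$ completes the proof.
\end{proof}

For $n=5,\ldots,9$ the best exponents are $1/2$, $3/5$, $24/35$, $3/4$ and $22/27$. In general the maximizing $L$ is $2\sqrt n+O(1)$, so $\alpha_n=2-4/\sqrt n+O(1/n)$. For $n=4$, the bound and the construction with $L=3$ show only that the best exponent lies between $1/3$ and $3/8$.

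\subsection{Distances between rankings and the order of alternatives}

The passage from Hilbert's distance to the Manhattan distance below is a known inequality \cite{CF}. We include its short proof.

\begin{cor}\label{cor:dist}
Let $C$ be an $n\times n$ PC matrix with $\KI(C)\le1-\kappa$, and let $B$ be either $\Phi(\kappa)$ or $\kappa^{-\alpha_n}$. Then
\[
2\,\mathit{ChD}\le\mathit{MD}\le2\,\frac{\sqrt B-1}{\sqrt B+1}.
\]
If one method gives $a_i$ more than $B$ times the priority of $a_j$, then the other also ranks $a_i$ above $a_j$. For $B=\Phi(\kappa)$, the bounds on both distances and this threshold are the best ones valid for all orders.
\end{cor}

\begin{proof}
For a nonempty proper subset of the alternatives, let $u$ and $v$ be its total EVM and GMM priorities. Summing the inequalities $\wev(a_i)\wgm(a_j)\le B\,\wev(a_j)\wgm(a_i)$ over $a_i$ in the subset and $a_j$ outside it gives $u(1-v)\le Bv(1-u)$. With $x=v/(1-v)$,
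\[
u-v\le\frac{Bx}{1+Bx}-\frac x{1+x}\le\frac{\sqrt B-1}{\sqrt B+1}.
\]
The largest value of $u-v$ is $\mathit{MD}/2$, and it is at least $\mathit{ChD}$. The statement about order follows from $1/B\le\beta_{ij}\le B$.

For sharpness, take a matrix from Theorem~\ref{thm:main} with $\beta=\beta_{12}$ close to $\Phi(\kappa)$. Replacing $c_{jk}$ by $\xi_jc_{jk}/\xi_k$, with all $\xi_j>0$, multiplies both ranking vectors entrywise by $\xi$ before normalization. It preserves the triad products and $\beta$. We can thus make the vectors approach
\[
\frac{(\sqrt\beta,1,0,\ldots,0)}{1+\sqrt\beta}\qquad\text{and}\qquad\frac{(1,\sqrt\beta,0,\ldots,0)}{1+\sqrt\beta},
\]
which shows that the distance bounds are sharp. We can also make EVM tie $a_1$ and $a_2$ while GMM gives $a_2$ exactly $\beta$ times the priority of $a_1$.
\end{proof}

\section{Numerical illustration}

Table~\ref{tab} compares \eqref{eq:old} with two-sided bounds on $\Phi$. No simulation is involved. Each lower bound is $Q(g)$ for the block profile with the single cell $[\kappa,y]$, where $y=\kappa$ stands for the identity profile. Each upper bound is \eqref{eq:explicit} at the stated $\nu$. The bounds are rounded outwards.

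\begin{table}[ht]
\centering
\begin{tabular}{cc|cc|cc}
$\KI$ & $\kappa^{-2}$ & $y$ & $\Phi\ge$ & $\nu$ & $\Phi\le$\\\hline
$1/10$ & $1.235$ & $\kappa$ & $1.00185$ & $1$ & $1.00191$\\
$1/3$ & $2.25$ & $\kappa$ & $1.027$ & $1$ & $1.031$\\
$1/2$ & $4$ & $0.85$ & $1.089$ & $0.95$ & $1.098$\\
$3/4$ & $16$ & $0.82$ & $1.458$ & $0.75$ & $1.510$\\
$9/10$ & $100$ & $0.75$ & $3.08$ & $0.4$ & $3.37$
\end{tabular}
\caption{The bound of \cite{KMS} and the worst case of $\cmax$ over all orders.}
\label{tab}
\end{table}

At $\KI=1/3$, the estimate $\mathit{MD}\le\kappa^{-2}-1$ used in \cite{MKES} gives $1.25$. The ordinal criterion of that paper requires gaps between priorities larger than this number, so it cannot be met. Corollary~\ref{cor:dist} gives $\mathit{MD}<0.016$. It also guarantees that the two methods agree on every pair whose priority ratio under either method exceeds $1.031$.

\section{Summary}

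We have identified the supremum of the maximal compatibility index of EVM and GMM over reciprocal matrices of all orders with a given Koczkodaj's index. It is the function $\Phi$ in \eqref{eq:Phi}. The same function gives the best order-independent bounds on the Manhattan and Tchebyshev distances and the best ratio threshold for ordinal agreement. For each fixed order $n\ge5$ we have found the best exponent in a bound of the form $\kappa^{-\alpha}$.

We have not determined the exact worst case when both $n$ and $\kappa$ are fixed, nor the best exponent for $n=4$. The sharpness in Theorem~\ref{thm:main} concerns $\cmax$ only, and the best bounds for the three averaged indices remain open.

\renewcommand{\refname}{Literature}
\end{document}
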